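\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Identification over Affine Poisson Interference Networks:\\ The Capacity Region under an Uncertain Molecular Background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An olfactory receiver must recognize one molecular mixture while other sources release their own. We study deterministic identification by a fixed number of transmitter--receiver pairs, coupled through arbitrary affinity matrices with bounded row sums. Each receiver has $K$ receptor types, the number of molecule types is at most polynomial in $K$, and errors are maximal over all messages. Suppose that the background of foreign molecules has a known mean and fluctuations of unknown joint law, whose amplitude and covariance are bounded by an arbitrarily small positive constant. We determine the region of logarithmic codebook sizes up to $\cO(K\log\log K)$, and hence the capacity region in the scale $K\log K$. It equals the region obtained with Gaussian inputs by treating interference as noise at signal-to-noise ratio $K$. The same formula holds for an exactly known background if the cross links have row sums $\cO(K^{-1/4})$. Without either assumption it can fail: we give a two-user network whose capacity region is discontinuous at zero uncertainty. Finally, if two or more simultaneous sources share one codebook, the capacity is zero under any fixed positive uncertainty, although it is positive for the identity affinity matrix and an exactly known background.
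\end{abstract}

\section{Introduction}
A receiver performing identification \cite{JaJa,AD} holds one message of interest and decides only whether that message was sent. With a deterministic encoder and continuous inputs, the logarithm of the number of messages can grow like $n\log n$ in the block length $n$ \cite{SPBD,Poisson,Dim}. The single-user theory of this scale has advanced quickly. Building on the galaxy codes of \cite{Galaxy}, Colomer, Deppe, Boche and Winter showed that the Gaussian, Bernoulli and Poisson channels have capacity $1/2$ \cite{Gauss,Bern}. Gaussian noise with memory is treated in \cite{HB}, and bounds for multiple antennas are given in \cite{MIMO}.

Salariseddigh, Koeppl, Boche and Jamali \cite{Affine} applied identification to olfaction. In their affine Poisson channel a message is a mixture of $N$ molecule types, observed through an affinity matrix by $K$ cross-reactive receptor types. They bound the single-user capacity and name the multi-user problem as a direction for further work. That problem is the usual situation in olfaction. Odors from different sources add in the air, and a receiver must recognize its target without knowing what else is present \cite{Rokni}.

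Multi-user identification has been studied for finite-alphabet multiple-access channels \cite{MAC}, for broadcast channels with randomized encoding \cite{BL}, and in a coherent-state model \cite{EN}. To our knowledge, no capacity region of an interference network is known in the $n\log n$ scale. The difficulty is that an interfering codebook is far too large to decode, yet it is a finite set that can be given much structure. In message transmission such structure is valuable: $L$ pairs with generic constant gains reach $L/2$ degrees of freedom by aligning lattices \cite{Real}. We decide what structure can achieve in identification, and make the following contributions.
\begin{itemize}
\item \textbf{Capacity Region:} For any fixed number of pairs and any matrices with bounded row sums, we give a log-determinant formula for the capacity region (Theorem~\ref{Th.Region}). Its converse assumes that the background is slightly uncertain or that the cross links are weak.
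\item \textbf{Interference Alignment:} Under the same assumption, pairs whose matrices are fixed positive multiples of one matrix achieve together no more than one pair alone (Corollary~\ref{Cor.Scalar}). With generic diagonal matrices, every pair gets half of its interference-free capacity, even for an exactly known background (Corollary~\ref{Cor.Diag}).
\item \textbf{Role of the Background:} An exactly known background can enlarge the capacity region (Theorem~\ref{Th.Jump}). When the sources share a codebook, it is necessary for a positive capacity (Theorem~\ref{Th.Shared}).
\item \textbf{Converse Method:} Earlier converses in this scale rest on a minimum distance, which is not enough here. We show that every codebook has a large subcode whose low-variance averages fill a substantial part of an ellipsoid containing that subcode (Lemma~\ref{Lem.Fill}). A discrete codebook therefore interferes as badly as a solid ellipsoid.
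\end{itemize}

\textbf{Notations:} Vectors are columns, $\dag$ is transposition, and $\f 1$ is the all-one vector. We write $[\![M]\!]=\{1,\ldots,M\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semidefinite order. Sums of sets are Minkowski sums, and $d_{\rm TV}$ is total variation distance. The law $\Pois(\f p)$ has independent Poisson coordinates with mean vector $\f p$. Logarithms are natural unless a base is shown, and $\Delta_K\triangleq K\log\log K$.

\section{System Model and Coding Preliminaries}

\subsection{Affine Poisson Network}
There are $L\ge2$ transmitter--receiver pairs. Transmitter $m$ releases a mixture $\f x_m\in[0,C_{\max}]^N$ whose entries have average at most $C_{\rm avg}$. We put $C_0\triangleq\min\{C_{\max},C_{\rm avg}\}>0$. Receiver $\ell$ observes $K$ counts
\begin{equation}\label{Eq.Channel}
\f Y_\ell\sim\Pois\Big(\sum_{m=1}^L\f A_{\ell m}\f x_m+\bm\lambda_\ell+\bm\xi_\ell\Big).
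\end{equation}
The matrices $\f A_{\ell m}\in\bb R_+^{K\times N}$ are known. Physically, $\f A_{\ell m}$ is the affinity matrix of receiver $\ell$ times the diagonal matrix of channel responses from transmitter $m$, but we do not need this form. We call $\f A_{\ell m}$ a \emph{cross link} if $\ell\ne m$.

The mean background $\bm\lambda_\ell\in[\lambda_{\min},\lambda_{\max}]^K$ is known, with $\lambda_{\min}>0$. The random vector $\bm\xi_\ell$ is the fluctuation of the background. Its law is unknown, and its coordinates may be dependent. For a fixed \emph{uncertainty level} $\sigma\in[0,\lambda_{\min}/2]$, a law is \emph{admissible} if
\begin{equation}\label{Eq.Adm}
\E\bm\xi=\f 0,\qquad\|\bm\xi\|_\infty\le\sigma,\qquad\Cov(\bm\xi)\preceq\sigma^2\f I .
\end{equation}
For $\sigma=0$ the background is exactly known, and each link is an affine Poisson channel as in \cite{Affine}.

\subsection{Identification Coding}
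\begin{definition}
An $(M_1,\ldots,M_L,\varepsilon_1,\varepsilon_2)$-code consists of mixtures $\f c_\ell^{\,i}$ that obey the release constraints and decoding sets $\mathcal Z_{\ell,i}\subseteq\bb N_0^K$, for $\ell\in[\![L]\!]$ and $i\in[\![M_\ell]\!]$. Whenever $\f x_m=\f c_m^{\,i_m}$ for all $m$, we require
\begin{equation}\label{Eq.Errors}
\Pr(\f Y_\ell\notin\mathcal Z_{\ell,i_\ell})\le\varepsilon_1,\qquad
\Pr(\f Y_\ell\in\mathcal Z_{\ell,j})\le\varepsilon_2\quad(j\ne i_\ell).
\end{equation}
This must hold for every $\ell$, every tuple $(i_1,\ldots,i_L)$ and every admissible law.

For a sequence of networks indexed by $K$, a tuple $(R_1,\ldots,R_L)\in\bb R_+^L$ is \emph{achievable} if, for all $\varepsilon_1,\varepsilon_2>0$ and all large $K$, there is a code with $\log M_\ell\ge R_\ell K\log K$ for every $\ell$. The \emph{capacity region} $\bb C_{\rm I}(\sigma)$ is the closure of the set of achievable tuples.
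\end{definition}

\begin{remark}
Different receivers may have the same matrices. The model therefore includes a single receiver that must be able to test the message of any one of $L$ sources.
\end{remark}

\section{Identification Capacity Region of the Network}
Three questions guide the analysis.
\begin{itemize}
\item \textbf{Number of Mixtures:} How many mixtures can each pair use while all pairs are active?
\item \textbf{Structure of the Codebooks:} Can a codebook be designed to disturb other receivers less than noise of the same covariance?
\item \textbf{Knowledge of the Environment:} Do the answers depend on knowing the background exactly?
\end{itemize}

\subsection{Main Results}
We use the following conditions, in which $\kappa\in(0,1]$ and $B>0$ are constants.

\textbf{C1:} $N\le K^{1/\kappa}$.

\textbf{C2:} Every row of every $\f A_{\ell m}$ has sum at most $B$.

\textbf{C3:} Either (i) $\sigma>0$, or (ii) every row of every cross link has sum at most $BK^{-1/4}$.

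Condition \textbf{C2} keeps the mean counts bounded, so that ordinary transmission carries only $\cO(K)$ bits. Nothing is assumed about rank, sparsity or conditioning. Implied constants, and the meaning of ``large $K$'', depend on the fixed parameters and error levels but not on the matrices.

Let $\bb Q$ be the set of positive semidefinite $N\times N$ matrices whose diagonal entries are at most $1$. For $\f Q=(\f Q_1,\ldots,\f Q_L)\in\bb Q^L$ define
\begin{equation}\label{Eq.Rho}
\rho_\ell(\f Q)\triangleq\frac12\log
\frac{\det\big(\f I+K\sum_{m}\f A_{\ell m}\f Q_m\f A_{\ell m}^\dag\big)}
{\det\big(\f I+K\sum_{m\ne\ell}\f A_{\ell m}\f Q_m\f A_{\ell m}^\dag\big)} .
\end{equation}

\begin{theorem}\label{Th.Region}
Assume \textbf{C1} and \textbf{C2}. Fix $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1+\varepsilon_2<1$, and let $K$ be large.
\begin{enumerate}
\item[(a)] For every $\f Q\in\bb Q^L$ there is a code with $\log M_\ell\ge\rho_\ell(\f Q)-\cO(\Delta_K)$ for all $\ell$.
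\item[(b)] If \textbf{C3} also holds, then for every code there is $\f Q\in\bb Q^L$ with $\log M_\ell\le\rho_\ell(\f Q)+\cO(\Delta_K)$ for all $\ell$.
\end{enumerate}
Hence, under \textbf{C1}--\textbf{C3}, the region $\bb C_{\rm I}(\sigma)$ is the closure of the set of nonnegative tuples for which some sequence $\f Q^{(K)}\in\bb Q^L$ satisfies
\[
R_\ell\le\liminf_{K\to\infty}\frac{\rho_\ell(\f Q^{(K)})}{K\log K}\qquad\text{for all }\ell\in[\![L]\!].
\]
\end{theorem}
\begin{proof}
Part (a) is proved in Subsection~\ref{Sec.Ach} and part (b) in Subsection~\ref{Sec.Conv}.
\end{proof}

\textbf{Interference as Noise:} The quantity $\rho_\ell$ is the Shannon rate of pair $\ell$ in a Gaussian network with noise variance $1/K$, when the inputs are Gaussian and interference is treated as noise. Under \textbf{C3}, the choice of covariance is thus the only form of interference management that affects the capacity region.

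\textbf{Strong Converse:} Part (b) holds for all fixed errors with $\varepsilon_1+\varepsilon_2<1$. The region is also the same for every $\sigma>0$.

\begin{corollary}[Responses Independent of the Molecule Type]\label{Cor.Scalar}
Assume \textbf{C1}--\textbf{C3}, and let $\f A_{\ell m}=v_{\ell m}\f A$ with fixed $v_{\ell m}>0$. Then the largest value of $\sum_\ell\log M_\ell$ is $\rho^*+\cO(\Delta_K)$, where
\[
\rho^*\triangleq\max_{\f Q_1\in\bb Q}\tfrac12\log\det(\f I+K\f A\f Q_1\f A^\dag),
\]
and one pair alone reaches this value up to $\cO(\Delta_K)$. In particular, for $\f A=\f I$ and $\sigma>0$ the capacity region is $\sum_\ell R_\ell\le1/2$. For $\f A=K^{-1/4}\f I$ it is $\sum_\ell R_\ell\le1/4$, even if $\sigma=0$.
\end{corollary}
\begin{proof}
For $\bb J\subseteq[\![L]\!]$ put $F(\bb J)=\frac12\log\det(\f I+K\sum_{m\in\bb J}\f A\f Q_m\f A^\dag)$. The factors $v_{\ell m}$ change each log-determinant in \eqref{Eq.Rho} by $\cO(K)$. For $\f P\succeq0$, the difference $\log\det(\f X+\f P)-\log\det\f X$ decreases in $\f X\succ0$. Therefore
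\[
\rho_\ell=F([\![L]\!])-F([\![L]\!]\setminus\{\ell\})+\cO(K)\le F([\![\ell]\!])-F([\![\ell-1]\!])+\cO(K).
\]
Summing gives $\sum_\ell\rho_\ell\le F([\![L]\!])+\cO(K)\le\rho^*+\cO(K)$, since $L^{-1}\sum_m\f Q_m\in\bb Q$. The choice $\f Q_2=\cdots=\f Q_L=\f 0$ gives the reverse bound. For $\f A=v\f I$, Hadamard's inequality yields $\rho^*=\frac K2\log(1+Kv^2)$. The stated regions are achieved by projections onto disjoint sets of coordinates.
\end{proof}

Thus, under \textbf{C3}, the factor $L/2$ that lattice alignment gains in transmission \cite{Real} is lost in identification. Alignment of subspaces \cite{CJ} survives.

\begin{corollary}[Responses Dependent on the Molecule Type]\label{Cor.Diag}
Let $N=K$ and $\f A_{\ell m}=\diag(v_{\ell m,1},\ldots,v_{\ell m,K})$. Suppose the $v_{\ell m,k}$ are drawn once, independently, from a density on $[v_{\min},v_{\max}]\subset(0,\infty)$, and are known. Then almost surely, for every $\sigma$ including $\sigma=0$,
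\[
\bb C_{\rm I}(\sigma)=\big\{(R_1,\ldots,R_L)\in\bb R_+^L:\ R_\ell+R_m\le\tfrac12\text{ for all }\ell\ne m\big\}.
\]
The sum capacity is $L/4$.
\end{corollary}
\begin{proof}
See Appendix~\ref{App.Diag}.
\end{proof}

The next theorem shows that \textbf{C3} cannot be removed from Theorem~\ref{Th.Region}.

\begin{theorem}\label{Th.Jump}
Let $L=2$, $N=K$ and $0<\beta<1/8$. Put $\f A_{11}=\f A_{12}=\f I$, $\f A_{21}=\f 0$ and $\f A_{22}=K^{\beta-1/2}\f I$. For every $\sigma>0$,
\[
\bb C_{\rm I}(\sigma)=\{(R_1,R_2)\in\bb R_+^2:\ 2R_1+R_2/\beta\le1\}.
\]
In contrast, $\bb C_{\rm I}(0)$ contains the point $(1/16-\beta/2,\ \beta)$, which lies outside this triangle.
\end{theorem}
\begin{proof}
See Appendix~\ref{App.Jump}.
\end{proof}

The contrast is sharper when the sources draw from one repertoire of odors. Fix $s\ge2$. In the \emph{shared-codebook problem}, an unknown $s$-element set $\bb J\subseteq[\![M]\!]$ is active, and
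\[
\f Y\sim\Pois\Big(\f A\sum_{i\in\bb J}\f c^i+\bm\lambda+\bm\xi\Big).
\]
The test for $j$ must accept with probability at least $1-\varepsilon_1$ if $j\in\bb J$, and at most $\varepsilon_2$ if $j\notin\bb J$, for all $\bb J$ and all admissible laws. Let $C_s(\sigma)$ be the capacity of this problem in the scale $\log M=RK\log K$.

\begin{theorem}\label{Th.Shared}
(a) If $\sigma>0$, $\f A$ satisfies \textbf{C2} and $\varepsilon_1+\varepsilon_2<1$, then every shared codebook has $\log M=\cO(\Delta_K)$. Hence $C_s(\sigma)=0$.

(b) If $\f A=\f I$, then $1/(4s^2)\le C_s(0)\le1/(2s)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{App.Shared}.
\end{proof}

\subsection{Achievability}\label{Sec.Ach}
The proof of Theorem~\ref{Th.Region}(a) has two steps.
\begin{itemize}
\item \textbf{Step 1:} Each receiver applies a whitening filter. We choose codewords that are far apart after their own receiver's filter, and whose variation is small after every other filter.
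\item \textbf{Step 2:} We pass to subcodes in which a few linear statistics identify each codeword.
\end{itemize}
Put $t\triangleq\log K$ and
\[
\f W_\ell\triangleq\Big(\f I+K\sum_{m\ne\ell}\f A_{\ell m}\f Q_m\f A_{\ell m}^\dag\Big)^{-1/2},\qquad\f H_\ell\triangleq\f W_\ell\f A_{\ell\ell}.
\]
Then $\|\f W_\ell\|\le1$ and $\rho_\ell=\frac12\log\det(\f I+K\f H_\ell\f Q_\ell\f H_\ell^\dag)$.

\textbf{Codebook Construction:} The codewords of transmitter $m$ have the form $(C_0/2)\f 1+\f g$, with $\f g$ in
\[
\bb G_m\triangleq\big\{\f g\in\bb R^N:\ \|\f g\|_\infty\le C_0/2,\ \ \|\f W_\ell\f A_{\ell m}\f g\|\le1\text{ for all }\ell\ne m\big\}.
\]
They obey both release constraints. Let $\bb U_m$ be a maximal subset of $\f H_m\bb G_m$ with pairwise distances greater than $2t$. By \textbf{C2} its diameter is at most $BC_0\sqrt K\le K$, so it is finite.

\textbf{Rate Analysis:} Let $\f G\sim\mathcal N(\f 0,t^{-2}\f Q_m)$. By \textbf{C1},
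\[
\Pr(\|\f G\|_\infty>C_0/2)\le2Ne^{-C_0^2t^2/8}\to0 .
\]
For $\ell\ne m$ we have $\f W_\ell\f A_{\ell m}\f Q_m\f A_{\ell m}^\dag\f W_\ell\preceq K^{-1}\f I$, so $\E\|\f W_\ell\f A_{\ell m}\f G\|^2\le t^{-2}$. Markov's inequality gives $\Pr(\f G\in\bb G_m)\ge1/2$ for large $K$. For any $\f u\in\bb R^K$, a Gaussian integral gives
\begin{align*}
\Pr(\|\f H_m\f G-\f u\|\le2t)&\le e^{2K}\,\E\exp\Big(-\frac{K}{2t^2}\|\f H_m\f G-\f u\|^2\Big)\\
&\le e^{2K}\det(\f I+Kt^{-4}\f H_m\f Q_m\f H_m^\dag)^{-1/2}\le(et)^{2K}e^{-\rho_m}.
\end{align*}
By maximality, the balls of radius $2t$ around the points of $\bb U_m$ cover $\f H_m\bb G_m$. Hence $\log|\bb U_m|\ge\rho_m-\cO(\Delta_K)$.

The next lemma adapts the layered spheres of \cite{Galaxy,Gauss} to a given packing.

\begin{lemma}[Layered Subcode]\label{Lem.Layers}
Let $K$ be large, $t=\log K$ and $J=\lceil\log_2\log_2K\rceil$. Let $\bb U\subset\bb R^K$ have diameter at most $K$ and pairwise distances greater than $2t$. There are a subset $\bb U'$ with $|\bb U'|\ge e^{-\cO(\Delta_K)}|\bb U|$ and vectors $\f w_1(\f u),\ldots,\f w_J(\f u)$ of norm at most $1$ such that, for all distinct $\f u,\f u'\in\bb U'$,
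\[
\max_{h\in[\![J]\!]}\langle\f w_h(\f u),\f u-\f u'\rangle\ge t/4 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Layers}.
\end{proof}

\textbf{Encoding:} Apply Lemma~\ref{Lem.Layers} to each $\bb U_m$. For every $\f u^i\in\bb U_m'$ choose $\f g^i\in\bb G_m$ with $\f H_m\f g^i=\f u^i$, and put $\f c_m^{\,i}=(C_0/2)\f 1+\f g^i$. Then $\log M_m\ge\rho_m-\cO(\Delta_K)$.

\textbf{Decoding:} Receiver $\ell$ computes
\[
\f U=\f W_\ell\Big(\f Y_\ell-\bm\lambda_\ell-\frac{C_0}2\sum_m\f A_{\ell m}\f 1\Big).
\]
It accepts $j$ if $\langle\f w_h(\f u^j),\f u^j-\f U\rangle\le t/8$ for all $h\in[\![J]\!]$.

\textbf{Calculation of the Errors:} Suppose transmitter $\ell$ sends $i$. By the definition of the sets $\bb G_m$, we have $\|\E\f U-\f u^i\|\le L-1$, whatever the other messages are. For every admissible law,
\[
\Cov(\f Y_\ell)=\diag(\E\f Y_\ell)+\Cov(\bm\xi_\ell)\preceq(LBC_{\max}+\lambda_{\max}+\sigma^2)\f I ,
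\]
so each test statistic has variance $\cO(1)$. If $j=i$, all $J$ statistics have mean at most $L$. If $j\ne i$, one of them has mean at least $t/4-L$. By Chebyshev's inequality both errors are $\cO(J/t^2)$, which tends to zero. This proves Theorem~\ref{Th.Region}(a).

\subsection{Upper Bound (Converse Proof)}\label{Sec.Conv}
The proof of Theorem~\ref{Th.Region}(b) has three steps.
\begin{itemize}
\item \textbf{Step 1:} From each codebook we extract a large subcode, and a set $\Omega$ of large volume whose points are close to means of random codewords with small variance.
\item \textbf{Step 2:} We show that distinct messages stay separated when the interfering codewords are replaced by arbitrary points of these sets.
\item \textbf{Step 3:} We compare volumes.
\end{itemize}

\begin{lemma}[Averages Fill an Ellipsoid]\label{Lem.Fill}
Let $d$ be large, let $a=1/\log d$, and let $\bb B\subset[0,1]^d$ be finite and nonempty. There are sets $\bb S\subseteq\bb T\subseteq\bb B$ and a compact set $\Omega\subset\bb R^d$ with the following properties. Here $\bm\mu$ is the mean of the uniform law on $\bb T$, and $\Sig$ is its covariance plus $d^{-2}\f I$.
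\begin{enumerate}
\item[(i)] $|\bb S|\ge e^{-\cO(\Delta_d)}|\bb B|$ and $\Vol(\Omega)\ge e^{-\cO(\Delta_d)}\sqrt{\det\Sig}$, with absolute implied constants.
\item[(ii)] $\|\Sig^{-1/2}(\f z-\bm\mu)\|\le3\sqrt d$ for all $\f z\in\bb S\cup\Omega$.
\item[(iii)] For every $\bm\omega\in\Omega$ there is a random element $\f Z$ of $\bb S$, taking no value with probability above $e^d/|\bb S|$, such that
\[
\|\E\f Z-\bm\omega\|\le d^{-1/2},\qquad\|\f Z-\E\f Z\|_\infty\le a,\qquad
\E e^{\langle\f h,\f Z-\E\f Z\rangle}\le e^{2a\|\f h\|^2}\quad\text{for all }\f h\in\bb R^d.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Fill}.
\end{proof}

Fix a code. Put $\alpha=BC_{\max}$ if \textbf{C3}(i) holds, and $\alpha=BC_{\max}K^{-1/4}$ otherwise. Let $\alpha_{\ell m}=\alpha$ for $\ell\ne m$, and $\alpha_{mm}=BC_{\max}$. Represent a codeword $\f c$ of transmitter $m$ by its responses at all receivers:
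\[
\f z=(\alpha_{1m}^{-1}\f A_{1m}\f c,\ldots,\alpha_{Lm}^{-1}\f A_{Lm}\f c)\in[0,1]^d,\qquad d=LK .
\]
Distinct messages have distinct representatives, because $\varepsilon_1+\varepsilon_2<1$. Apply Lemma~\ref{Lem.Fill} to the representatives of each codebook to obtain $\bb S_m,\bb T_m,\Omega_m,\bm\mu_m,\Sig_m$. Let $\f X_m\in\bb R^N$ be the codeword of a uniform element of $\bb T_m$, and define
\[
\f Q_m\triangleq C_{\max}^{-2}\Cov(\f X_m)\in\bb Q .
\]
This one choice of $\f Q$ will serve all receivers.

From now on fix $\ell$. Let $\bm\Pi_m:\bb R^d\to\bb R^K$ extract the $\ell$-th block and multiply it by $\alpha_{\ell m}$. Then $\bm\Pi_m\f z=\f A_{\ell m}\f c$, and
\begin{equation}\label{Eq.Pi}
\bm\Pi_m\Sig_m\bm\Pi_m^\dag=C_{\max}^2\f A_{\ell m}\f Q_m\f A_{\ell m}^\dag+\alpha_{\ell m}^2d^{-2}\f I .
\end{equation}

The squared Bhattacharyya coefficient of $\Pois(\f p)$ and $\Pois(\f p')$ is $\exp(-\|\sqrt{\f p}-\sqrt{\f p'}\|^2)$, and $d_{\rm TV}^2$ is at most one minus this number. So, if all entries of $\f p$ and $\f p'$ are at least $\lambda_{\min}/2$,
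\begin{equation}\label{Eq.TV}
d_{\rm TV}\big(\Pois(\f p),\Pois(\f p')\big)\le\|\sqrt{\f p}-\sqrt{\f p'}\|\le\frac{\|\f p-\f p'\|}{\sqrt{2\lambda_{\min}}}.
\end{equation}
Put $r\triangleq(1-\varepsilon_1-\varepsilon_2)\sqrt{\lambda_{\min}}$.

\begin{lemma}[Separation under Averaged Interference]\label{Lem.Sep}
Let $K$ be large. For distinct $\f z,\f z'\in\bb S_\ell$ and any $\bm\omega_m,\bm\omega_m'\in\Omega_m$,
\[
\Big\|\bm\Pi_\ell(\f z-\f z')+\sum_{m\ne\ell}\bm\Pi_m(\bm\omega_m-\bm\omega_m')\Big\|>r .
\]
\end{lemma}
\begin{proof}
Let $\f Z_m,\f Z_m'$ be the random codewords that Lemma~\ref{Lem.Fill}(iii) assigns to $\bm\omega_m,\bm\omega_m'$, all independent. Put
\[
\f p=\bm\lambda_\ell+\bm\Pi_\ell\f z+\sum_{m\ne\ell}\bm\Pi_m\E\f Z_m,\qquad
\bm\zeta=\sum_{m\ne\ell}\bm\Pi_m(\f Z_m-\E\f Z_m),
\]
and define $\f p',\bm\zeta'$ in the same way from the primed variables. The vector $\bm\zeta$ is centered and satisfies
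\begin{equation}\label{Eq.Zeta}
\|\bm\zeta\|_\infty\le L\alpha a,\qquad\E e^{\langle\f h,\bm\zeta\rangle}\le e^{2La\alpha^2\|\f h\|^2}.
\end{equation}
In particular $\Cov(\bm\zeta)\preceq4La\alpha^2\f I$. The same bounds hold for $\bm\zeta'$, and $a\to0$.

Consider two experiments. In the first, the transmitters send $\f z$ and the $\f Z_m$. In the second, they send $\f z'$ and the $\f Z_m'$. In each we use an admissible fluctuation, chosen below, that is independent of the codewords sent. Let $P$ and $P'$ be the two laws of $\f Y_\ell$. Averaging \eqref{Eq.Errors} for the decoding set of $\f z$ gives $d_{\rm TV}(P,P')\ge1-\varepsilon_1-\varepsilon_2$.

\emph{Case \textbf{C3}(i).} For large $K$, the laws of $\bm\zeta$ and $\bm\zeta'$ satisfy \eqref{Eq.Adm}. Use the fluctuation $\bm\zeta'$ in the first experiment and $\bm\zeta$ in the second. The intensities are then $\f p+\bm\zeta+\bm\zeta'$ and $\f p'+\bm\zeta+\bm\zeta'$, and their entries are at least $\lambda_{\min}-\sigma\ge\lambda_{\min}/2$. By \eqref{Eq.TV} and convexity, $d_{\rm TV}(P,P')\le\|\f p-\f p'\|/\sqrt{2\lambda_{\min}}$.

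\emph{Case \textbf{C3}(ii), with $\sigma=0$.} Use zero fluctuation, so that $P=\E\Pois(\f p+\bm\zeta)$. Let $\tilde{\bm\zeta}$ be an independent copy of $\bm\zeta$. Summing the Poisson series and then applying \eqref{Eq.Zeta} conditionally on $\tilde{\bm\zeta}$ gives
\[
1+\chi^2\big(P\,\|\,\Pois(\f p)\big)=\E\exp\Big(\sum_{k}\frac{\zeta_k\tilde\zeta_k}{p_k}\Big)
\le\exp\Big(\frac{2L^3a^3\alpha^4K}{\lambda_{\min}^2}\Big)=1+o(1),
\]
because $\alpha^4K=\cO(1)$. Thus $d_{\rm TV}(P,\Pois(\f p))=o(1)$, and likewise for $P'$. By \eqref{Eq.TV}, $d_{\rm TV}(P,P')\le\|\f p-\f p'\|/\sqrt{2\lambda_{\min}}+o(1)$.

In both cases $\|\f p-\f p'\|\ge\sqrt2\,r-o(1)$, uniformly in the chosen points. Replacing the means by $\bm\omega_m$ and $\bm\omega_m'$ changes the left side by $\cO(d^{-1/2})$.
\end{proof}

It remains to count disjoint translates, in the manner of Danzer and Gr\"unbaum \cite{DG}. Let $\bb D_0=[0,r/\sqrt K]^K$, a cube of diameter $r$, and define
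\begin{gather*}
\bb D=\bb D_0+\sum_{m\ne\ell}\bm\Pi_m(\Omega_m-\bm\mu_m),\\
\Gam_0=K^{-1}\f I+\sum_{m\ne\ell}\bm\Pi_m\Sig_m\bm\Pi_m^\dag,\qquad
\Gam_1=\Gam_0+\bm\Pi_\ell\Sig_\ell\bm\Pi_\ell^\dag .
\end{gather*}
By Lemma~\ref{Lem.Sep}, the compact sets $\bm\Pi_\ell(\f z-\bm\mu_\ell)+\bb D$, for $\f z\in\bb S_\ell$, are pairwise disjoint.

We have $\|\Gam_1^{-1/2}\bm\Pi_m\Sig_m^{1/2}\|\le1$ for every $m$, and $\|\Gam_1^{-1/2}\|\le\sqrt K$. By Lemma~\ref{Lem.Fill}(ii), all these sets lie in the ellipsoid $\{\f u:\|\Gam_1^{-1/2}\f u\|\le3L\sqrt d+r\sqrt K\}$. A ball of radius $\cO(\sqrt K)$ in $\bb R^K$ has volume at most $e^{\cO(K)}$. Hence
\begin{equation}\label{Eq.VolUp}
|\bb S_\ell|\Vol(\bb D)\le e^{\cO(K)}\sqrt{\det\Gam_1}.
\end{equation}

To bound $\Vol(\bb D)$ from below, take independent $\f G_0\sim\mathcal N(\f 0,K^{-1}\f I)$ and $\f G_m\sim\mathcal N(\f 0,\Sig_m)$. Then $\Pr(\f G_0\in\bb D_0)\ge e^{-\cO(K)}$. By Lemma~\ref{Lem.Fill}(i) and (ii),
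\[
\Pr(\f G_m\in\Omega_m-\bm\mu_m)\ge\frac{e^{-9d/2}\Vol(\Omega_m)}{(2\pi)^{d/2}\sqrt{\det\Sig_m}}\ge e^{-\cO(\Delta_K)} .
\]
So $\f G_0+\sum_{m\ne\ell}\bm\Pi_m\f G_m$ lies in $\bb D$ with probability at least $e^{-\cO(\Delta_K)}$. This vector is Gaussian with covariance $\Gam_0$, and its density is at most $(\det\Gam_0)^{-1/2}$. Therefore
\begin{equation}\label{Eq.VolLow}
\Vol(\bb D)\ge e^{-\cO(\Delta_K)}\sqrt{\det\Gam_0}.
\end{equation}
Combining \eqref{Eq.VolUp}, \eqref{Eq.VolLow} and Lemma~\ref{Lem.Fill}(i) yields
\begin{equation}\label{Eq.Final}
\log M_\ell\le\frac12\log\frac{\det\Gam_1}{\det\Gam_0}+\cO(\Delta_K).
\end{equation}
By \eqref{Eq.Pi}, the matrices $K\Gam_1$ and $K\Gam_0$ lie between positive constant multiples of the matrices in the numerator and denominator of \eqref{Eq.Rho}, respectively. The first term in \eqref{Eq.Final} is thus $\rho_\ell(\f Q)+\cO(K)$. This proves Theorem~\ref{Th.Region}(b).

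\section{Conclusion}
We determined the identification capacity region of affine Poisson networks with bounded row sums and polynomially many molecule types, provided that the background is uncertain or the cross links are weak. In these regimes covariances govern the region, so subspace alignment helps and lattice alignment does not. An exactly known background admits algebraic codes whose gains disappear under any fixed uncertainty.

Three cases remain open: the general region for $\sigma=0$ with strong cross links, the exact value of $C_s(0)$, and networks whose row sums grow polynomially. In the last case ordinary transmission can itself have a positive rate in the scale $K\log K$.

\appendices

\section{Proof of Lemma~\ref{Lem.Layers}}\label{App.Layers}
Put $r_h=t\,2^{2^h}$ for $0\le h\le J$. Then $r_0=2t$, $K\le r_J\le tK^2$ and $r_{h-1}^2=tr_h$.

For each $h\in[\![J]\!]$, take as centers a maximal subset of $\bb U$ with pairwise distances greater than $r_h$. Assign to every $\f u\in\bb U$ a center $\f o_h(\f u)$ within distance $r_h$. By comparison of volumes, each center has fewer than $7^K$ other centers within distance $3r_h$. We can therefore color the centers with $7^K$ colors so that centers of equal color are more than $3r_h$ apart.

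Label $\f u$ by the colors of $\f o_h(\f u)$ and the integers $\lfloor\|\f u-\f o_h(\f u)\|^2\rfloor$, for all $h$. There are at most $(7^K(r_J^2+1))^J=e^{\cO(\Delta_K)}$ labels. Let $\bb U'$ be a largest class with a common label, and put $\f w_h(\f u)=(\f u-\f o_h(\f u))/r_h$.

For distinct $\f u,\f u'\in\bb U'$ choose $h$ with $r_{h-1}<\|\f u-\f u'\|\le r_h$. Their centers at level $h$ have equal color and are at most $3r_h$ apart, so they are the same point $\f o$. Then
\[
2\langle\f u-\f o,\f u-\f u'\rangle=\|\f u-\f u'\|^2+\|\f u-\f o\|^2-\|\f u'-\f o\|^2\ge tr_h-1\ge tr_h/2 .
\]
Dividing by $2r_h$ proves the lemma.

\section{Proof of Lemma~\ref{Lem.Fill}}\label{App.Fill}
The proof combines three known devices: passage to an extremal subset, as in \cite{CPZ}; the contact-set estimate of Alexandrov, Bakelman and Pucci \cite{CC}; and change of variables by the gradient of a log-Laplace transform, as in \cite{Klartag}. The exchange of fluctuations through which Lemma~\ref{Lem.Sep} uses the result is modeled on symmetrization for arbitrarily varying channels \cite{CN}.

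Put $\eta=d^{-2}$. For a law $\nu$ with mean $\bm\mu_\nu$, write $\Sig_\nu=\Cov(\nu)+\eta\f I$. A finite set stands for its uniform law. By Markov's inequality,
\begin{equation}\label{Eq.Markov}
\nu\big\{\f z:\|\Sig_\nu^{-1/2}(\f z-\bm\mu_\nu)\|^2\le2d\big\}\ge\tfrac12 .
\end{equation}

\textbf{Extremal Subset:} Some cube of side $a$ contains a subset $\bb B_0\subseteq\bb B$ with $|\bb B_0|\ge\lceil1/a\rceil^{-d}|\bb B|$. Among its nonempty subsets, let $\bb T$ maximize
\[
|\bb T|\,(\det\Sig_{\bb T})^{-a},
\]
and write $\bm\mu=\bm\mu_{\bb T}$ and $\Sig=\Sig_{\bb T}$. We have $\det\Sig\ge\eta^d$ and $\det\Sig_{\bb B_0}\le(a^2+\eta)^d\le1$. Comparing $\bb T$ with $\bb B_0$ gives $|\bb T|\ge\eta^{ad}|\bb B_0|=e^{-2d}|\bb B_0|$. Define
\[
\bb S=\{\f z\in\bb T:\|\Sig^{-1/2}(\f z-\bm\mu)\|^2\le2d\}.
\]
By \eqref{Eq.Markov}, $|\bb S|\ge|\bb T|/2$. This proves the first bound in (i).

\textbf{Exponential Tilts:} Let $\f P=(\Sig^{-1}+a^{-2}\f I)^{-1}$. Then $\f P\preceq\Sig$, $\f P\preceq a^2\f I$ and $\|\f P^{-1}\|\le2d^2$. For $\f z\in\bb S$ put $\f y(\f z)=\f P^{-1/2}(\f z-\bm\mu)$. Since $\|\f z-\bm\mu\|_\infty\le a$, we have $\|\f y(\f z)\|^2\le2d+d=3d$. Define
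\[
\psi(\bth)=\log\sum_{\f z\in\bb S}e^{\langle\bth,\f y(\f z)\rangle},\qquad
\nu_{\bth}(\f z)=e^{\langle\bth,\f y(\f z)\rangle-\psi(\bth)}\quad(\f z\in\bb S).
\]
The gradient and Hessian of $\psi$ are the mean and covariance of $\f y$ under $\nu_{\bth}$. In particular $\|\nabla\psi\|\le\sqrt{3d}$.

Suppose $\|\bth\|\le a\sqrt d$, and write $\nu=\nu_{\bth}$. Then
\begin{equation}\label{Eq.Atom}
\nu(\f z)\le e^{4ad}/|\bb S|\qquad\text{for all }\f z\in\bb S .
\end{equation}
Let $\bb T'$ be the set of points of $\bb S$ in the ellipsoid \eqref{Eq.Markov} of $\nu$. By \eqref{Eq.Markov} and \eqref{Eq.Atom}, $|\bb T'|\ge e^{-4ad}|\bb T|/4$. The mean of $\bb T'$ minimizes the average squared distance to its points, so $\tr(\Sig_\nu^{-1}\Sig_{\bb T'})\le2d+\eta\tr\Sig_\nu^{-1}\le3d$. The arithmetic--geometric mean inequality gives $\det\Sig_{\bb T'}\le3^d\det\Sig_\nu$. Extremality of $\bb T$ gives $\det\Sig_{\bb T'}\ge(|\bb T'|/|\bb T|)^{1/a}\det\Sig$. Together these yield
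\begin{equation}\label{Eq.Det}
\det\Sig_{\nu_{\bth}}\ge3^{-d}\,4^{-1/a}e^{-4d}\det\Sig\ge e^{-\cO(d)}\det\Sig\qquad(\|\bth\|\le a\sqrt d).
\end{equation}

\textbf{Tilts with Small Variance:} Let $\Theta$ be the compact set of all $\bth$ with $\|\bth\|\le a\sqrt d$ such that
\begin{equation}\label{Eq.Contact}
\psi(\bth+\f h)\le\psi(\bth)+\langle\nabla\psi(\bth),\f h\rangle+\frac2a\|\f h\|^2\qquad\text{for all }\f h\in\bb R^d.
\end{equation}
We claim that $\Vol(\Theta)\ge a^d$. Put $g(\bth)=\bth-\frac a4\nabla\psi(\bth)$, and let $\f w\in[-a/2,a/2]^d$. As $\psi$ is Lipschitz, the function $\psi(\bth)-\frac2a\|\bth-\f w\|^2$ attains its maximum. At a maximizer we have $g(\bth)=\f w$, so
\[
\|\bth\|\le a\sqrt d\,\Big(\frac12+\frac{\sqrt3}4\Big)\le a\sqrt d .
\]
Comparing the values at $\bth$ and $\bth+\f h$ gives \eqref{Eq.Contact}. Hence $g(\Theta)\supseteq[-a/2,a/2]^d$. On $\Theta$ we have $0\preceq\nabla^2\psi\preceq\frac4a\f I$, so the Jacobian determinant of $g$ lies in $[0,1]$ there. The area formula gives $\Vol(\Theta)\ge\Vol(g(\Theta))\ge a^d$.

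\textbf{The Set of Averages:} Define $\Omega=\Phi(\Theta)$, where
\[
\Phi(\bth)=\bm\mu_{\nu_{\bth}}+\eta\f P^{-1/2}\bth
=\bm\mu+\f P^{1/2}\,\nabla\Big(\psi(\bth)+\frac\eta2\bth^\dag\f P^{-1}\bth\Big).
\]
The function in parentheses is strictly convex, so $\Phi$ is injective. Its Jacobian matrix is $\Sig_{\nu_{\bth}}\f P^{-1/2}$. By \eqref{Eq.Det} and $\f P\preceq\Sig$,
\[
\Vol(\Omega)=\int_\Theta\frac{\det\Sig_{\nu_{\bth}}}{\sqrt{\det\f P}}\,{\rm d}\bth\ge a^de^{-\cO(d)}\sqrt{\det\Sig}.
\]
This completes (i).

For $\bm\omega=\Phi(\bth)$ with $\bth\in\Theta$, take $\f Z\sim\nu_{\bth}$. The bound on its probabilities follows from \eqref{Eq.Atom}. We have $\|\f Z-\E\f Z\|_\infty\le a$ because $\bb S$ lies in a cube of side $a$, and
\[
\|\E\f Z-\bm\omega\|=\eta\|\f P^{-1/2}\bth\|\le\sqrt2\,a\,d^{-1/2}\le d^{-1/2}.
\]
Applying \eqref{Eq.Contact} with $\f P^{1/2}\f h$ in place of $\f h$ gives
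\[
\log\E e^{\langle\f h,\f Z-\E\f Z\rangle}\le\frac2a\f h^\dag\f P\f h\le2a\|\f h\|^2 .
\]
This proves (iii). Finally, (ii) holds on $\bb S$ by definition. On $\Omega$, convexity and $\|\Sig^{-1/2}\|\le d$ give $\|\Sig^{-1/2}(\bm\omega-\bm\mu)\|\le\sqrt{2d}+\sqrt d\le3\sqrt d$.

\section{Proof of Corollary~\ref{Cor.Diag}}\label{App.Diag}
\textbf{Converse:} Take zero fluctuation, which is admissible for every $\sigma$, and fix all messages except those of $\ell$ and $m$. By \eqref{Eq.TV}, two message pairs that differ for transmitter $\ell$ produce mean vectors at receiver $\ell$ that are at least $r$ apart. If they differ only for transmitter $m$, their means are at least $r$ apart at receiver $m$, and hence at least $rv_{\min}/v_{\max}$ apart at receiver $\ell$. So a cube of bounded side contains $M_\ell M_m$ points separated by a positive constant. Comparison of volumes gives $M_\ell M_m\le e^{\cO(K)}K^{K/2}$.

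\textbf{Achievability:} We use the subspaces of Cadambe and Jafar \cite{CJ}. Fix an integer $p\ge1$, and put $E=L(L-1)$ and $b=p^E+(p+1)^E$. Split the molecule types into consecutive blocks of size $b$, leaving any remainder unused. Within one block, let $\bb V_p\subset\bb R^b$ be spanned by the vectors
\[
\Big(\prod_{\ell\ne m}\f A_{\ell m}^{e_{\ell m}}\Big)\f 1,\qquad0\le e_{\ell m}<p .
\]
Every cross link maps $\bb V_p$ into $\bb V_{p+1}$. The spanning vectors of $\f A_{\ell\ell}\bb V_p$ and $\bb V_{p+1}$ together are the values of $b$ distinct monomials at $b$ independent random points. They are therefore almost surely linearly independent.

On this block, let every $\f Q_m$ be the orthogonal projection onto $\bb V_p$. The two sums in \eqref{Eq.Rho} then have ranks that differ by $p^E$. So the block's contribution $\phi_K\ge0$ to $\rho_\ell$ satisfies $\phi_K/\log K\to p^E/2$ almost surely. Apply the strong law of large numbers, across blocks, to the bounded variables $\inf_{K\ge K_0}\phi_K/\log K$, and then let $K_0\to\infty$. This gives
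\[
\liminf_{K\to\infty}\frac{\rho_\ell}{K\log K}\ge\frac{p^E}{2b}
\]
almost surely, and the right side tends to $1/4$ as $p\to\infty$.

Now use this scheme on the first fraction $1-\tau$ of the types, and give the rest to one pair. By Theorem~\ref{Th.Region}(a), that pair obtains rate $(1+\tau)/4$ and every other pair obtains $(1-\tau)/4$. Every point of the stated region is dominated by such a tuple with $\tau\in[0,1]$.

\section{Proof of Theorem~\ref{Th.Jump}}\label{App.Jump}
\textbf{Uncertain Background:} Let $q_1,\ldots,q_K$ be the eigenvalues of $\f Q_2$, so that $\sum_kq_k\le K$. By Hadamard's inequality,
\[
\rho_1\le\frac K2\log(1+2K)-\frac12\sum_k\log(1+Kq_k),\qquad
\rho_2=\frac12\sum_k\log(1+K^{2\beta}q_k).
\]
For $q\ge0$ we have $1+K^{2\beta}q\le(1+Kq)^{2\beta}(2+q)$. Also $\sum_k\log(2+q_k)\le K\log3$. Hence $\rho_1+\rho_2/(2\beta)\le\frac12K\log K+\cO(K)$. Theorem~\ref{Th.Region}(b) gives the outer bound, and projections onto disjoint sets of coordinates achieve it.

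\textbf{Exactly Known Background:} When $\sigma=0$, a receiver can test polynomial identities.

\begin{lemma}[Polynomial Tests]\label{Lem.Poly}
Let $\f Y\sim\Pois(\f x+\bm\lambda)$, with $\bm\lambda$ known and $\f x\in\bb R_+^K$ unknown, both with bounded entries. Fix $b\ge1$ and $\gamma>0$, and split off $n=\lfloor K/b\rfloor$ disjoint blocks $\f x^{(1)},\ldots,\f x^{(n)}$ of length $b$. Let $f_1,\ldots,f_n$ be polynomials of uniformly bounded degree and coefficients, and put $D=\sum_kf_k(\f x^{(k)})^2$. There is a test of $D=0$ against $D\ge K^{1/2+\gamma}$ whose errors tend to zero uniformly.
\end{lemma}
\begin{proof}
Expand $f_k^2$ in monomials of the intensities $x_i+\lambda_i$. Replace each power $(x_i+\lambda_i)^h$ by $Y_i(Y_i-1)\cdots(Y_i-h+1)$, which has that power as its mean. This gives an unbiased estimate of $f_k(\f x^{(k)})^2$ with bounded variance. The estimates are independent, so their sum has mean $D$ and variance $\cO(K)$. Compare it with $K^{1/2+\gamma}/2$ and apply Chebyshev's inequality.
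\end{proof}

Fix an integer $b\ge3$, a number $\epsilon\in(0,1)$ and $\beta'\in(0,\beta)$. Put
\[
n=\lfloor K/b\rfloor,\qquad q=\lfloor K^{\beta'}\rfloor,\qquad p=\lfloor K^{1/16-\beta/2}\rfloor,\qquad P=bp^2 .
\]
As in Behrend's construction \cite{Behrend}, there is an integer $S$ such that at least $q^{b-2}/b$ vectors $\f u\in\{0,\ldots,q-1\}^b$ have $\|\f u\|^2=S$. In each block, transmitter~2 sends $(C_0/q)\f u$ for such a vector. Transmitter~1 sends $(C_0/(qP))\f v$ with $\f v\in\{0,\ldots,p-1\}^b$. Leftover coordinates are zero.

Across the $n$ blocks, each transmitter uses a code of Hamming distance at least $\epsilon n$. Over an alphabet $\bb X$, the greedy construction gives such a code with at least $2^{-n}|\bb X|^{(1-\epsilon)n}$ words.

Receiver~2 has no interference, and its mean vectors are at least $K^{\beta-1/2}(C_0/q)\sqrt{\epsilon n}>2\log K$ apart. Lemma~\ref{Lem.Layers} and the decoder of Subsection~\ref{Sec.Ach} give a reliable subcode, at a loss of $\cO(\Delta_K)$ in $\log M_2$.

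To test a word with blocks $\f v_1,\ldots,\f v_n$, receiver~1 applies Lemma~\ref{Lem.Poly} to
\[
f_k(\f x^{(k)})=\Big\|\f x^{(k)}-\frac{C_0}{qP}\f v_k\Big\|^2-\frac{C_0^2S}{q^2}.
\]
Suppose the blocks actually sent are $\f v_k+\f e_k$ and $\f u_k$. Then
\[
f_k(\f x^{(k)})=\Big(\frac{C_0}{qP}\Big)^2\big(2P\langle\f u_k,\f e_k\rangle+\|\f e_k\|^2\big).
\]
This vanishes if $\f e_k=\f 0$. Otherwise $0<\|\f e_k\|^2<P$, so the integer in the last bracket is nonzero modulo $P$, whatever $\f u_k$ is. Hence $D=0$ for the true word. Since $qP=\cO(K^{1/8-(\beta-\beta')})$, every other word gives
\[
D\ge\epsilon n\Big(\frac{C_0}{qP}\Big)^4\ge K^{1/2+(\beta-\beta')}
\]
for large $K$. Both errors therefore vanish.

The limiting rates are at least $(1-\epsilon)(1/16-\beta/2)$ and $(1-\epsilon)(1-2/b)\beta'$. Letting $\epsilon\to0$, $b\to\infty$ and $\beta'\to\beta$ completes the proof.

\section{Proof of Theorem~\ref{Th.Shared}}\label{App.Shared}
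\textbf{Part (a):} We may assume $M>s$, so that distinct messages have distinct responses $\f A\f c^i$. Keep $s-2$ fixed messages active, and absorb their response into $\bm\lambda$. Put $\alpha=BC_{\max}$, and apply Lemma~\ref{Lem.Fill} with $d=K$ to the vectors $\alpha^{-1}\f A\f c^i$ of the remaining messages. If $|\bb S|\le e^{2K}$, part (i) of that lemma finishes the proof. Otherwise, each random codeword in part (iii) equals any given codeword with probability at most $e^{-K}$.

Repeat the proof of Lemma~\ref{Lem.Sep} with two sources, both using $\bb S$, $\Omega$ and $\bm\Pi=\alpha\f I$. Except with probability $e^{-K}$, we have $\f Z\ne\f z$, and the first experiment has $s$ distinct active messages including $\f z$. Except with probability $2e^{-K}$, we have $\f Z'\notin\{\f z,\f z'\}$, and the second has $s$ distinct active messages excluding $\f z$. The test for $\f z$ thus gives $d_{\rm TV}(P,P')\ge1-\varepsilon_1-\varepsilon_2-o(1)$, which suffices for the conclusion of Lemma~\ref{Lem.Sep}.

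Hence \eqref{Eq.VolUp} and \eqref{Eq.VolLow} hold with $\Gam_0=K^{-1}\f I+\alpha^2\Sig$ and $\Gam_1=\Gam_0+\alpha^2\Sig\preceq2\Gam_0$. It follows that $\log|\bb S|=\cO(\Delta_K)$, and so $\log M=\cO(\Delta_K)$.

\textbf{Part (b), Upper Bound:} Any two distinct active sets are told apart by some test. By \eqref{Eq.TV}, their sums are at least $r$ apart. Comparison of volumes gives $(M/s)^s\le\binom Ms\le e^{\cO(K)}K^{K/2}$.

\textbf{Part (b), Lower Bound:} Fix $0<\gamma<1/(4s)$ and $0<\vartheta<1$. Put $n=\lfloor K/s\rfloor$ and $\delta=K^{-\gamma}$. Choose a maximal family $\bm\tau^1,\ldots,\bm\tau^M\in[0,1]^n$ such that
\[
\prod_{k=1}^n|\tau_k^i-\tau_k^j|\ge\delta^n\qquad\text{for all }i\ne j .
\]
For $\tau\in[0,1]$ we have $\int_0^1|x-\tau|^{-\vartheta}{\rm d}x\le2/(1-\vartheta)$. By Markov's inequality, each member of the family excludes a set of volume at most $(2\delta^\vartheta/(1-\vartheta))^n$. Maximality gives $\log M\ge(\vartheta\gamma/s)K\log K-\cO(K)$.

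Let block $k$ of the mixture $\f c^i$ be $C_0\big(\tau_k^i,(\tau_k^i)^2,\ldots,(\tau_k^i)^s\big)$, and set leftover coordinates to zero. Up to the factor $C_0$, block $k$ of $\sum_{i\in\bb J}\f c^i$ lists the first $s$ power sums of the numbers $\tau_k^i$, $i\in\bb J$. By Newton's identities,
\[
f_k=\prod_{i\in\bb J}(\tau_k^j-\tau_k^i)
\]
is a polynomial in that block. Its degree is at most $s$, and its coefficients are bounded and depend only on the target $j$. If $j\in\bb J$, all $f_k$ vanish. If $j\notin\bb J$, the arithmetic--geometric mean inequality gives
\[
\sum_kf_k^2\ge n\Big(\prod_kf_k^2\Big)^{1/n}\ge n\delta^{2s}=nK^{-2s\gamma}.
\]
Since $2s\gamma<1/2$, Lemma~\ref{Lem.Poly} provides a reliable test. Letting $\vartheta\to1$ and $\gamma\to1/(4s)$ gives $C_s(0)\ge1/(4s^2)$.

\end{document}
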